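# Better Replies with Switching Costs: Learning Nash Equilibrium When Actions Are Multidimensional

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies a learning rule in which players take turns sampling one action at random, and adopt it if the gain exceeds a random switching cost. We consider smooth games in which every player controls at least two variables. The game may be strictly quasiconcave, with no stationary points other than best replies. Or it may have no concavity at all, provided that best replies are interior and a pure equilibrium exists. Outside a closed nowhere dense set of smooth games, finitely many profitable deviations lead from any state of such a game to an exact Nash equilibrium. If small costs are rare enough, play converges in probability to the set of equilibria.

For $n$-player strongly concave games with $d$-dimensional actions and interior best replies, we find the exact requirement. If costs below $s$ have probability $s^p$, the rule learns generic games if and only if $p\ge (n-1)d/2$. Gandhi's stochastic response dynamic is the case $p=0$, and his convergence theorem fails on an open set of games.

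## 1 Introduction

The simplest account of how players reach equilibrium is that they keep making profitable changes until none is left. It is known to work in special classes, such as potential games and certain aggregative games. Rules that work more widely usually ask players to keep records and to make moves that are not profitable.

Gandhi [13] proposed that the simple account is enough for continuous, strictly quasiconcave games. In his *stochastic response dynamic*, a player compares his current action with one random candidate and chooses between them with logit noise $T$. His argument has two steps. The first is a conjecture that such games are, at least generically, *Nash connected*: profitable deviations can lead from any state to the vicinity of an equilibrium. The second is a theorem stating that, in a Nash connected game, the stationary distribution concentrates on the equilibria as $T\to0$.

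We settle both steps for smooth games in which every player controls at least two variables, as a firm does when it sells two products or chooses both price and quality.

Connectedness turns out to be generic, and it does not depend on concavity. In a generic game with interior best replies, profitable deviations lead from any nonequilibrium state into every open set, and exactly onto every pure equilibrium. Boundary best replies can be allowed if utilities are strictly quasiconcave with no other stationary points, and then some equilibrium can always be reached. Genericity is needed: we give a polynomial, strongly concave, two-player game that is not Nash connected.

The second step is false. There is an open set of Nash connected games in which the limiting distributions give the unique equilibrium probability zero. Play can reach the vicinity of the equilibrium, but it leaves too quickly.

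Our main result shows that a familiar friction repairs the dynamic. Let each switch carry a random cost, which is below $s$ with probability $s^p$. Let $D$ be the total number of variables. If $p\ge D$, then in all the generic games just described that have an equilibrium, play converges in probability to the equilibrium set. The limit consists of exact equilibria of the original, costless game. Any cooling schedule works, including no noise at all, in which case every move strictly benefits the mover. For strongly concave games with interior best replies and $d$ variables per player, the necessary and sufficient condition is $p\ge(n-1)d/2$.

The threshold comes from comparing two powers. Play lands within $\delta$ of an equilibrium with probability at least of order $\delta^{nd}$, and then waits there for about $\delta^{-(d+2p)}$ periods. When $d+2p\ge nd$, the expected wait is infinite, and time spent near equilibrium swamps all other time, however unstable the equilibrium is. Physicists know this mechanism from trap models [4].

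Section 2 defines the games and Section 3 reviews earlier work. Section 4 describes the dynamic. Section 5 explains why generic games are connected, and Section 6 proves the main results. Section 7 gives two examples.

## 2 Strategic Games and Nash Equilibrium

There are $n\ge2$ players. Player $i$ chooses $a_i$ from a compact rectangle $A_i\subset\mathbb R^{d_i}$ with nonempty interior. He has a continuous utility $u_i$ on the state space $A=\prod_iA_i$, whose dimension is $D=\sum_i d_i$. He is *satisfied* at $a$ if $a_i$ is a best reply to $a_{-i}$. Being unsatisfied is an open condition on $a$. The set of pure Nash equilibria is denoted by $E$.

An *improvement* is a change in one player's action that strictly raises his utility. A *chain* is a finite sequence of improvements.

**Definition 1.** A game is *Nash connected* if, from every state, chains come arbitrarily close to $E$. It is *exactly connected* if, from every state outside $E$, some chain ends in $E$.

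A game is *smooth* if its utilities are $C^\infty$ on a neighborhood of $A$. Smooth games carry the $C^\infty$ topology on $A$, and $\nabla_j$ is the gradient with respect to $a_j$. We use three classes of smooth games.

- $\mathcal Q$: each $u_i$ is strictly quasiconcave in $a_i$, and $\nabla_iu_i$ vanishes only at best replies. Equilibria exist [7] and may lie on the boundary.
- $\mathcal I$: every best reply of every player lies in the interior of his rectangle. No concavity is assumed.
- $\mathcal C$: the games in $\mathcal I$ for which each own-action Hessian $\nabla_i^2u_i$ is negative definite everywhere.

The classes $\mathcal I$ and $\mathcal C$ are open. The class $\mathcal Q$ contains the open set of all games with negative definite own-action Hessians.

## 3 Earlier Approaches

Random better replies were studied by Friedman and Mezzetti [12], who proved connectedness for generic two-player quasiconcave games with scalar actions. Dindoš and Mezzetti [8] proved convergence in aggregative games under sign conditions, and gave a two-player example in which paths do not converge. Failure of path convergence does not decide Gandhi's claim, which concerns distributions. Indeed, we will exhibit games where paths do not converge but distributions do.

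Kukushkin [20] obtains chains approaching equilibrium in potential games, games with complementarities and aggregative games. Johnston, Savery, Scott and Tarbush [18] study connectivity in large random finite games. Payoff-based rules for continuous games have been shown to converge under assumptions such as monotonicity or complementarity [1, 5].

For general games, Hart and Mas-Colell ruled out smooth deterministic uncoupled dynamics [15]. They also showed that no stationary uncoupled rule with one-period recall converges almost surely in all finite games with a pure equilibrium [16]. Regret testing [11, 14] succeeds in broad classes of finite games by using random restarts, which need not be profitable. The satisficing paths of Yongacoglu, Arslan, Pavel and Yüksel [23] also permit unprofitable moves.

The rule below needs neither memory nor unprofitable moves. It is consistent with [15, 16] because it is stochastic, actions are continuous, and convergence is in probability.

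## 4 The Stochastic Response Dynamic with Switching Costs

Fix $p\ge0$. Let the switching cost $\kappa\ge0$ satisfy

$$F(s):=\Pr(\kappa<s)=\min(1,s^p)\quad(s>0),\qquad F(s)=0\quad(s\le0).$$

Thus $p=0$ means no cost. Let $T_t\ge0$ be a schedule of noise levels.

**Algorithm 1.** *Start from any $a^0\in A$. In period $t$:*

1. *Choose a player $i$ uniformly at random.*
2. *He draws a candidate $z$ uniformly from $A_i$ and computes the gain $\Delta=u_i(z,a^t_{-i})-u_i(a^t)$.*
3. *He independently draws a cost $\kappa$ and a standard logistic shock $\xi$.*
4. *If $\Delta+T_t\xi>\kappa$, then $a^{t+1}=(z,a^t_{-i})$. Otherwise $a^{t+1}=a^t$.*

At noise level $T$ the acceptance probability is

$$\alpha_T(\Delta)=\mathbb E\,F(\Delta+T\xi).$$

For $p=0$ and $T>0$ this is Gandhi's logit rule. For $p=1$ and $T=0$, small gains are accepted in proportion to their size, as in Smith's dynamic [22]. Random costs of this kind are standard in models of price adjustment [9].

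Let $K^T$ be the transition kernel. For $T>0$ the acceptance probability is bounded below, so the $n$-step kernel dominates a multiple of Lebesgue measure. By Doeblin's theorem there is a unique stationary distribution $P^T$, to which the process at fixed $T$ converges in total variation.

**Definition 2.** The dynamic *learns* a game if the following hold for every $\varepsilon>0$.

1. For every schedule $T_t\to0$, including $T_t\equiv0$, we have $\Pr(\operatorname{dist}(a^t,E)\ge\varepsilon)\to0$, uniformly in $a^0$.
2. $P^T\{a:\operatorname{dist}(a,E)\ge\varepsilon\}\to0$ as $T\to0$.

## 5 Why Generic Games Are Connected

Throughout this section, $d_i\ge2$ for all $i$.

A player with two variables can slide along his indifference curve. This costs him nothing, but it changes the directions in which the others wish to move. A region can confine all chains only if the players' indifference surfaces fit together along its boundary, and generically they do not.

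This reasoning has predecessors in Chow's accessibility theorem [6] and in McKelvey's theorem on majority voting over multidimensional policies [21]. Related restrictions imposed by ordinal potentials are studied by Ewerhart [10].

### 5.1 Incompatibility

Gandhi calls a game *compatible* if the densities proportional to $e^{u_i}$ are the conditionals of one joint density $e^\Phi$. In that case $u_i-\Phi$ does not depend on $a_i$, and neither does $\nabla_ju_i-\nabla_ju_j$. We exclude a much weaker, local version of this property.

**Definition 3.** A smooth game is *compatible at $a$* if there are players $i\ne j$, with $a_i$ interior and $\nabla_iu_i(a)\neq0$, and a nonzero pair $(v,\theta)\in\mathbb R^{d_j}\times\mathbb R$, such that

$$v+\theta\nabla_ju_i\quad\text{and}\quad\nabla_ju_j\quad\text{are linearly dependent}\tag{1}$$

at every state $(z,a_{-i})$ with $z$ near $a_i$ and $u_i(z,a_{-i})=u_i(a)$. The game is *nowhere compatible* if it is compatible at no state.

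**Lemma 1.** *There is an open dense set $\mathcal O$ of smooth games with the following properties.*

- *(G1) The game is nowhere compatible.*
- *(G2) No function $u_i(\cdot,a_{-i})$ is constant on a nonempty open subset of $A_i$.*
- *(G3) The derivative of $\nabla_iu_i:A\to\mathbb R^{d_i}$ has rank $d_i$ wherever $\nabla_iu_i=0$.*

*Moreover, for every smooth $u$, we have $u+P\in\mathcal O$ for Lebesgue almost every $n$-tuple $P$ of polynomials of degree at most $3D+3$.*

*Proof.* We use Thom's method of counting conditions on Taylor coefficients. Put $r=3D+3$. Let $J$ be the space of $n$-tuples of polynomials of degree at most $r$ in $D$ variables, and let $j_au\in J$ be the Taylor expansion of $u$ at $a$. We construct a semialgebraic set $\Sigma\subset J$, of codimension greater than $D$, that contains $j_au$ whenever one of the properties fails at $a$.

We use standard facts about semialgebraic sets [2]. They are finite unions of smooth manifolds. Their projections and closures are semialgebraic and have no larger dimension.

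If (G2) fails, the first $r$ derivatives of $u_i$ in one of his own coordinates vanish. These are $r>D$ independent conditions.

If (G3) fails, then $\nabla_iu_i=0$, and some unit vector in $\mathbb R^{d_i}$ annihilates the derivative of $\nabla_iu_i$. For a fixed unit vector these are $d_i+D$ independent linear conditions. Letting the vector vary leaves codimension at least $D+1$.

Suppose (G1) fails for $i,j$. Choose two coordinates $s,t$ of $a_i$, measured from $a$, with $\partial_su_i(a)\ne0$. In their plane, $i$'s indifference curve is a graph $s=s(t)$. Along this curve put

$$g(t)=\nabla_ju_j,\qquad e(t)=\nabla_ju_i,$$

both taken modulo $t^r$. Their coefficients are rational functions of $j_au$.

The coefficient of $t^k$ in $g$ is $\partial_t^k\nabla_ju_j/k!$, plus terms that each involve the curve and a derivative of $\nabla_ju_j$ of positive order in $s$. The same holds for $e$, with $u_i$ in place of $u_j$. The curve depends only on derivatives of $u_i$ in $s$ and $t$. We may therefore use the coefficients of $(g,e)$ as coordinates on $\{\partial_su_i\neq0\}\subset J$, in place of the derivatives $\partial_t^k\nabla_ju_j$ and $\partial_t^k\nabla_ju_i$ with $0\le k<r$.

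Writing $f=v+\theta e$, condition (1) gives

$$f_kg_l-f_lg_k\equiv0\pmod{t^r}\quad\text{for all components }k,l.\tag{2}$$

Put $N=D+2$. The set where $e$ is constant modulo $t^N$ has codimension $d_j(N-1)>D$. For any other $e$ and any unit vector $(v,\theta)$, some component $f_k$ is nonzero modulo $t^N$. Multiplication by $f_k$ then has rank greater than $r-N$ on polynomials modulo $t^r$. Taking $l\ne k$, we see that (2) imposes more than $r-N=2D+1$ independent linear conditions on $g$. The unit vectors $(v,\theta)$ form a sphere of dimension $d_j\le D$, so the total codimension exceeds $D$.

Let $\Sigma$ be the closure of the union of these finitely many sets. Define

$$\mathcal O=\{u:\ j_au\notin\Sigma\text{ for all }a\in A\}.$$

This set is open because $A$ is compact. For each $a$, the map $S_a:P\mapsto j_aP$ is a linear automorphism of $J$. The tuples $P$ with $u+P\notin\mathcal O$ form the image of $A\times\Sigma$ under the smooth map $(a,\sigma)\mapsto S_a^{-1}(\sigma-j_au)$. Since $D+\dim\Sigma<\dim J$, this image is null. Density follows. □

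### 5.2 Sets Closed under Improvements

For a set $U$ of players, a *$U$-slice* is a set of states obtained by fixing the actions of everyone outside $U$. Interiors and open subsets of a slice are understood relative to the slice. The nearest-point argument in the next proof is in the style of Bony [3].

**Lemma 2.** *Let the game be nowhere compatible. Let $Z$ be a $U$-slice with $|U|\ge2$, fix $i\in U$, and put*

$$O=\{a\in\operatorname{int}Z:\ \nabla_iu_i(a)\ne0\}.$$

*If $O$ is connected and dense in $Z$, then chains by members of $U$ lead from any state in $O$ to a dense subset of $Z$.*

*Proof.* Let $X$ be the closure of the set of states so reached, including the initial state. It is closed under improvements by members of $U$. Indeed, if $x^k\to x$ and switching to $z$ is an improvement at $x$, then it is an improvement at $x^k$ for large $k$. Since $O$ is connected and dense, it suffices to show that $X\cap O$ is open.

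Define

$$\pi(a)=\big((a_j)_{j\in U\setminus\{i\}},\,u_i(a)\big),\qquad Y=\pi(X).$$

The set $Y$ is compact. The set $\pi(O)$ is open, since $\pi$ is a submersion on $O$.

Suppose $y\in O$ and $\pi(y)=\pi(x)$ for some $x\in X$. For small $t>0$, the action $y_i+t\nabla_iu_i(y)$ is an improvement for $i$ at $x$. Letting $t\to0$ gives $y\in X$. Hence

$$X\cap O=O\cap\pi^{-1}(Y),\tag{3}$$

and it suffices to show that $Y\cap\pi(O)$ is open.

Suppose that $Y$ has a boundary point in $\pi(O)$. Choose $\zeta\notin Y$ so near that point that a nearest point $\eta\in Y$ to $\zeta$ also lies in $\pi(O)$. Write

$$\zeta-\eta=\big((v_j)_{j\in U\setminus\{i\}},\theta\big),$$

and choose $j$ with $(v_j,\theta)\neq0$.

Take any $y\in O$ with $\pi(y)=\eta$. By (3), $y$ belongs to $X$, and it minimizes $|\pi-\zeta|^2$ over $X$. If $w\cdot\nabla_ju_j(y)>0$, a small move by $j$ in direction $w$ stays in $X$. Differentiating along this move gives

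$$w\cdot\big(v_j+\theta\nabla_ju_i(y)\big)\le0.$$

So either $\nabla_ju_j(y)=0$, or $v_j+\theta\nabla_ju_i(y)$ is a multiple of it. Thus (1) holds throughout $O\cap\pi^{-1}(\eta)$, which is a nonempty open piece of an indifference surface of $i$. This contradicts nowhere compatibility. □

## 6 The Main Result

### 6.1 Nash Connectedness

**Theorem 1.** *Suppose $d_i\ge2$ for all $i$.*

*(a) In a game in $\mathcal O\cap\mathcal I$, chains lead from any nonequilibrium state to a dense subset of $A$. Every equilibrium is the end of such a chain in which all players move.*

*(b) Every nowhere compatible game in $\mathcal Q$ is exactly connected.*

*Proof.* We first show how density yields exact arrival.

*Landing.* Suppose that chains from a given state reach a dense subset of a $U$-slice containing an equilibrium $a^*$. Number the members of $U$ as $1,\dots,k$. By (G2), or by strict quasiconcavity, each member $l$ has actions $y_l$ arbitrarily near $a_l^*$ that are strictly worse than $a^*_l$ against $a^*_{-l}$. Each such strict inequality persists when the others' actions are close enough to $a^*_{-l}$.

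Choose $y_1,\dots,y_k$ in this order, each so near its equilibrium value that all earlier inequalities persist. Starting from $y$, the moves $y_1\to a_1^*,\dots,y_k\to a_k^*$, made in this order, form a chain. The same moves form a chain from every state of the slice near $y$, and one of these states is reachable.

*(a)* An unsatisfied player can always improve to an interior action at which his own gradient is nonzero. To see this, take a segment from his current action to a better interior action. Apply the mean value theorem beyond the last point of the segment at which his utility equals its current value.

Let one unsatisfied player make such a move. Then let each player who is still on the boundary make one in turn. Such a player is unsatisfied, because best replies are interior. If $i$ moves last, the resulting state lies in

$$O=\{a\in\operatorname{int}A:\nabla_iu_i(a)\ne0\}.$$

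By (G3), the complement of $O$ in $\operatorname{int}A$ is a relatively closed submanifold of codimension $d_i\ge2$. Hence $O$ is connected and dense. Lemma 2 and the landing argument, with $U$ the set of all players, prove (a).

*(b)* We borrow from [23] the device of maximizing the number of unsatisfied players. Among the states reachable from a given nonequilibrium state, including that state, choose $x$ whose set $U$ of unsatisfied players is largest. By strict quasiconcavity, each member of $U$ can improve to an arbitrarily close interior action. So we may assume that $x_i$ is interior for all $i\in U$.

Suppose $U=\{i\}$. Every action strictly between $x_i$ and $i$'s best reply is an improvement and leaves him unsatisfied. By maximality, the others are satisfied at all these states. By continuity, they are also satisfied when $i$ plays his best reply. That move therefore ends at an equilibrium.

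Suppose $|U|\ge2$. Let $Z$ be the $U$-slice through $x$, and fix $i\in U$. The set $O$ of Lemma 2 is $\operatorname{int}Z$ with the graph of $i$'s best reply removed, so it contains $x$ and is dense. Its projection to the other members' actions is an open map with connected image. Each fiber is an open rectangle of dimension at least two with at most one point removed, and so is connected. Hence $O$ is connected, and chains reach a dense subset of $Z$.

The states of $Z$ at which all members of $U$ are unsatisfied form an open dense set. At reachable states in this set, maximality implies that everyone outside $U$ is satisfied. By continuity, these players are satisfied throughout $Z$. The game among $U$ on $Z$ has an equilibrium [7], which is therefore an equilibrium of the whole game. The landing argument completes the proof. □

### 6.2 Convergence to Nash

The next theorem allows any dimensions $d_i\geq1$. Call an equilibrium of a $C^2$ game *well peaked* if it is interior and strict, and each $\nabla_i^2u_i$ is negative definite there.

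**Theorem 2.** *Consider an exactly connected game with Lipschitz utilities. If the utilities are $C^2$ and all equilibria are well peaked, put $q=2p+\min_id_i$. Otherwise put $q=p$. If $q\ge D$, the dynamic learns the game.*

*Suppose in addition that the chains to equilibrium can be chosen so that every player moves. Then at zero noise, for each $\varepsilon>0$, the expected number of periods $s\le t$ with $\operatorname{dist}(a^s,E)\ge\varepsilon$ is $O(t^{D/q})$.*

*Proof.* The hypothesis forces $p>0$, so $F$ is uniformly continuous. Write $K$ for the zero-noise kernel, and decompose it as

$$K(a,\cdot)=(1-\lambda(a))\delta_a+H(a,\cdot).$$

Here $H$ describes accepted moves, and $\lambda(a)=H(a,A)$. The function $\lambda$ is continuous and vanishes exactly on $E$. The kernel $K$ maps continuous functions to continuous functions.

*Step 1: play is slow near equilibrium.* We claim that

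$$\lambda(a)\le C\operatorname{dist}(a,E)^q.\tag{4}$$

Let $a^*$ be a nearest equilibrium and $\delta=|a-a^*|$. By the Lipschitz condition, every gain at $a$ is at most $C\delta$. This proves (4) for $q=p$.

If the equilibria are well peaked, compactness of $E$ gives a constant $c>0$ such that

$$u_i(z,a^*_{-i})\le u_i(a^*)-c|z-a_i^*|^2\qquad(a^*\in E,\ z\in A_i).$$

Since second derivatives are bounded, the gain from $z$ at $a$ satisfies

$$\Delta\le-c|z-a_i^*|^2+C\delta|z-a_i^*|+C\delta^2.$$

Profitable candidates therefore lie within $O(\delta)$ of $a_i^*$ and gain $O(\delta^2)$. Player $i$ moves with probability $O(\delta^{d_i+2p})$, which proves (4).

*Step 2: some expected wait is infinite.* Fix $a\notin E$ and a chain of length $m$ from $a$ to an equilibrium $a^*$. Let $U$ be the set of players who move. If every candidate in the chain is perturbed slightly, all gains stay above a positive constant, and so do the acceptance probabilities.

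The final action of each member of $U$ is his last candidate, and candidates are drawn uniformly. So $H^m(a,\cdot)$ dominates a positive multiple of Lebesgue measure on a neighborhood of $a^*$ in the $U$-slice. This slice has dimension at most $D\le q$. By (4),

$$\int\frac{H^m(a,dy)}{\lambda(y)}=\infty.\tag{5}$$

*Step 3: every invariant distribution is carried by $E$.* Let $\mu K=\mu$, and put $\nu=\lambda\mu$. Invariance says that $\mu H=\nu$. Define $G(a,\cdot)=H(a,\cdot)/\lambda(a)$ outside $E$, and $G(a,\cdot)=\delta_a$ on $E$. Then $\nu G=\nu$, and $G\ge H$. For every $m$,

$$\int\nu(da)\int\frac{H^m(a,dy)}{\lambda(y)}\le\int\frac{\nu(dy)}{\lambda(y)}=\mu(A\setminus E)\le1.$$

Thus for $\nu$-almost every $a$, the inner integral is finite for all $m$. By (5), this is impossible outside $E$. Hence $\nu=0$, and $\mu(E)=1$.

*Step 4: convergence.* Candidates near the current action have small gains, so $\lambda<1$ everywhere. By compactness, $K=\gamma I+(1-\gamma)\tilde K$ for some $\gamma\in(0,1)$ and some Markov kernel $\tilde K$. The $t$-step kernel $K_t$ is then a mixture of powers of $\tilde K$ with $\operatorname{Binomial}(t,1-\gamma)$ weights. The total variation distance between consecutive binomial distributions tends to zero. Therefore

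$$\sup_a\|K_{t+1}(a,\cdot)-K_t(a,\cdot)\|_{TV}\to0.$$

It follows that every weak limit of distributions $K_{t_k}(x^k,\cdot)$, with $t_k\to\infty$ and arbitrary $x^k$, is invariant. By Step 3, the closed set $B=\{\operatorname{dist}(\cdot,E)\ge\varepsilon\}$ satisfies

$$\sup_aK_t(a,B)\to0.$$

Choose $t_0$ that makes this supremum small. Since $\alpha_T\to F$ uniformly, any $t_0$ consecutive steps at sufficiently low noise are uniformly close to $K_{t_0}$ in total variation. Apply this to the last $t_0$ steps before period $t$, and to $t_0$ steps started from $P^T$. This proves both parts of Definition 2.

*Step 5: the rate.* If every player moves, the construction in Step 2 also tolerates small changes in the initial state. Cover $B$ by finitely many of the resulting neighborhoods. We obtain $m$ and $c,\delta_0>0$ with the following property. From any state in $B$, and for any $\delta\le\delta_0$, play comes within $\delta$ of $E$ in at most $m$ periods with probability at least $c\delta^D$.

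Take $\delta=c_1t^{-1/q}$ with $c_1$ small. By (4), play then stays still, outside $B$, for $t$ periods with probability at least $1/2$. So at each visit to $B$, there is probability at least $c_2t^{-D/q}$ that at most $m$ visits remain up to period $t$, counting the present one. The strong Markov property, applied at every $m$th visit, bounds the expected total by $mt^{D/q}/c_2$. □

The proof uses only that $F$ is continuous, positive on $(0,\infty)$, and $O(s^p)$ near zero. A lognormal cost therefore serves for all numbers of players and all dimensions at once.

### 6.3 When Small Costs Are Too Common

**Theorem 3.** *Let $A_i=[-1,1]^d$ for all $i$, with $d\ge1$, and fix $p\ge0$. There is a nonempty open set of games in $\mathcal C$, each with a unique equilibrium $a^*$, for which the following hold. The schedule may be any sequence in $[0,1]$, and $a^0$ any state with $a_i^0\ne a_i^*$ for all $i$.*

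*(a) The probability that $a^t\to a^*$ is zero.*

*(b) If $p<(n-1)d/2$, there are $C,\gamma>0$ such that, for all $\varepsilon>0$ and $0<T\le1$,*

$$\limsup_{t\to\infty}\frac1t\sum_{s<t}\Pr(|a^s-a^*|\le\varepsilon)\le C\varepsilon^\gamma,\qquad P^T\{|a-a^*|\le\varepsilon\}\le C\varepsilon^\gamma.$$

*Proof.* We use a continuous version of Jordan's cyclic game [19], and a Lyapunov function of the product form familiar from the theory of permanence [17].

Put $q=d+2p$. Choose $\beta\in(0,d)$. In case (b), where $q<nd$, also require $n\beta>q$. Until the last step, constants $c,C>0$ depend only on $n,d,p,\beta$.

*Step 1: the games.* Let $h(z)=\frac12\tanh(Lz)$, applied to each coordinate, where $L$ is large. With indices taken modulo $n$, set

$$u_i^0(a)=-|a_i-\sigma_ih(a_{i-1})|^2,\qquad\sigma_1=-1,\quad\sigma_2=\dots=\sigma_n=1.$$

Composing best replies around the cycle gives a decreasing function in each coordinate, so $0$ is the only equilibrium. If $b^0$ is the best reply map, then

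$$\det(I-Db^0(0))=(1+(L/2)^n)^d\neq0.$$

Take any smooth $u$ sufficiently close to $u^0$ in $C^2$, where the required closeness depends on $L$. Its own-action Hessians lie between $-3I$ and $-I$. By the implicit function theorem, its best reply map $b$ takes values in $[-3/4,3/4]^{nd}$, and $b-b^0$ has Lipschitz constant at most $1/L$. It has a unique equilibrium $a^*$, and $|a^*|\le1/L$.

Define

$$m_i=\min(1,L|a_i-a_i^*|),\qquad M=\max_im_i,\qquad R_i=|a_i-b_i(a)|+\sqrt T.$$

We have $|a-a^*|\le CM$, and

$$c\,m_{i-1}\le|h(a_{i-1})-h(a^*_{i-1})|\le C\,m_{i-1}.$$

Also $b_i(a)-a_i^*$ differs from $\sigma_i(h(a_{i-1})-h(a^*_{i-1}))$ by at most $CM/L$. Consequently

$$R_i\le C(M+\sqrt T)\quad\text{for all }i.\tag{6}$$

If $\min_im_i\le1/2$, there is an $i$ with $m_i\le1/2$ and $m_{i-1}\ge M/2$. When $M\le1/2$, take $m_{i-1}=M$. Otherwise, go around the cycle until $m_{i-1}>1/2\ge m_i$. This player has $|a_i-a^*_i|\le M/L$. So for large $L$,

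$$m_i\le1/2\quad\text{and}\quad R_i\ge c(M+\sqrt T).\tag{7}$$

*Step 2: acceptance probabilities.* Let $\Delta(z)$ be player $i$'s gain from candidate $z$. We claim that

$$\lambda_i:=\int_{A_i}\alpha_T(\Delta(z))\,dz\ge cR_i^q,\qquad\int_{A_i}\frac{\alpha_T(\Delta(z))}{|z-a_i^*|^{\beta}}\,dz\le CR_i^{q-\beta}.\tag{8}$$

Write $r=|a_i-b_i(a)|$ and $s=|z-b_i(a)|$. The Hessian bounds give

$$\tfrac12r^2-\tfrac32s^2\le\Delta(z)\le\tfrac32r^2-\tfrac12s^2.$$

For a small constant $c_0$, the ball $s\le c_0R_i$ lies in $A_i$, and on it $\Delta\ge(r^2-T)/4$. If also $\xi\ge1$, then $\Delta+T\xi\ge R_i^2/8$. This proves the first bound.

For the second, put $W=(2+|\xi|)R_i^2$. Then

$$F(\Delta+T\xi)\le W^p\,\mathbf 1\{s^2<2W\}.$$

The integral of $|z-a_i^*|^{-\beta}$ over any ball of radius $\rho$ is at most $C\rho^{d-\beta}$. So the second integral in (8) is at most $C\,\mathbb E\,W^{p+(d-\beta)/2}\le CR_i^{q-\beta}$.

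*Step 3: the drift.* Let

$$V(a)=\prod_im_i^{-\beta}.$$

It is finite at $a^0$, and almost surely at all later states. A move by $i$ to $z$ replaces the $i$th factor by at most $1+(L|z-a_i^*|)^{-\beta}$. By (6) and (8), and since $q>\beta$,

$$n2^d\,\frac{K^TV-V}{V}\le\sum_i\Big[\lambda_i(m_i^\beta-1)+CL^{-\beta}m_i^\beta R_i^{q-\beta}\Big]\le-\sum_i\lambda_i(1-m_i^\beta)+CL^{-\beta}(M+\sqrt T)^q.$$

If $\min_im_i\le1/2$, then (7) and (8) show that $\sum_i\lambda_i(1-m_i^\beta)\ge c(M+\sqrt T)^q$. Fixing $L$ large enough, we obtain

$$K^TV\le V-cM^qV\quad\text{whenever }\min_im_i\le1/2.\tag{9}$$

At all other states, $V$ and $K^TV$ are bounded. Since $V\ge M^{-n\beta}$,

$$K^TV\le V-cM^{q-n\beta}+C\quad\text{wherever }V<\infty.\tag{10}$$

*Step 4: conclusions.* Start at any fixed period, and stop the process when $\min_im_i>1/2$. By (9), $V(a^t)$ is then a nonnegative supermartingale, so it is almost surely bounded. A path converging to $a^*$ would, from some period on, never be stopped and have $V(a^t)\to\infty$. This proves (a).

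For (b), put $\gamma=n\beta-q>0$. Taking expectations in (10) and summing gives

$$\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb E\,M(a^s)^{-\gamma}\le C.$$

Since $M\le L|a-a^*|$, Markov's inequality gives the first bound. For constant $T>0$, the law of $a^s$ converges to $P^T$ in total variation, which gives the second. □

### 6.4 Main Theorem

**Theorem 4.** *Suppose every player has $d_i\ge2$, and let $\mathcal O$ be the open dense set of Lemma 1.*

1. *If $p\ge D$, the dynamic learns every game in $\mathcal O\cap\mathcal Q$, and every game in $\mathcal O\cap\mathcal I$ that has a pure equilibrium.*
2. *If all $d_i=d$ and $p\ge(n-1)d/2$, it learns every game in $\mathcal O\cap\mathcal C$.*
3. *If all $d_i=d$ and $p<(n-1)d/2$, there is a nonempty open set of exactly connected games in $\mathcal C$ in which every weak limit of $P^T$, as $T\to0$, gives $E$ probability zero.*

*Proof.* Parts 1 and 2 follow from Theorems 1 and 2, since equilibria of games in $\mathcal C$ are well peaked. For part 3, rescale the rectangles to cubes, which does not affect the dynamic. Intersect the open set of Theorem 3 with $\mathcal O$, and apply Theorems 1 and 3(b). □

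Taking $p=0$ in part 3 contradicts Theorem 2 of [13]. The proof given there assumes that the support of one ergodic distribution cannot strictly contain that of another. Connectedness does place an equilibrium in the support of each invariant distribution of the zero-noise process, but it need not give the equilibrium any probability.

Theorem 3(a) also shows that, for every $p$, convergence in probability cannot be replaced by almost sure convergence in Theorem 4.

## 7 Examples

### 7.1 Two-Product Cournot with Capacity Constraints

Each firm chooses quantities $a_i$ of two goods from a rectangle determined by its capacities. Profits are

$$u_i(a)=a_i\cdot\Big(k_i-B\sum_ja_j\Big)-a_i\cdot C_ia_i,\qquad B=S+\tau\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

Here $S$ is symmetric positive definite, and each $C_i$ is symmetric positive semidefinite and not a multiple of $S$. The game belongs to $\mathcal Q$. If $\tau=0$, cross-price effects are symmetric and the game is compatible in Gandhi's sense.

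For every $\tau\ne0$, the game is nowhere compatible. To see this, fix $a_{-i}$ and write $z=a_i$. Then $\nabla_ju_i=-B^\top z$, and $\nabla_ju_j=w-Bz$ for a constant vector $w$. Condition (1) says that

$$\det(v-\theta B^\top z,\ w-Bz)$$

vanishes on an arc of $i$'s indifference ellipse. This polynomial has degree at most two, so it must be a multiple of the equation of the ellipse. Its quadratic part is $2\theta\tau\,z\cdot Sz$, while that of the ellipse is $z\cdot(S+C_i)z$. Hence $\theta=0$ and the polynomial vanishes identically. Since $B$ is invertible, $v=0$ as well.

By Theorems 1(b) and 2, the dynamic learns this game for $p\ge2n$, whether or not capacities bind. If all equilibria are interior, $p\ge n-1$ suffices.

### 7.2 A Two-Player Game That Is Not Nash Connected

Let the two players choose $x,y\in[-2,2]^2$, regarded as complex numbers. Put $w=xy$ and

$$\Psi=\tfrac12-|w-1|^2-\tfrac14(|x|^2+|y|^2),\qquad u_1=\Psi\,(1+\eta\operatorname{Im}w),\qquad u_2=\Psi\,(1-\eta\operatorname{Im}w).$$

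The own-action Hessians of $\Psi$ are at most $-\frac12I$. For small $\eta>0$, both factors $1\pm\eta\operatorname{Im}w$ are positive, and both utilities are strongly concave in own action.

The set

$$X=\{\Psi\ge0\}=\{u_1\ge0\}=\{u_2\ge0\}$$

is compact and closed under improvements. It contains $x=y=\sqrt3/2$, where $\Psi=1/16$. It lies in the interior of $A$, and $\operatorname{Re}w>0$ on it.

Suppose $X$ contains an equilibrium. Differentiating each utility along a rotation of the player's own action gives

$$-2\operatorname{Im}w\,(1\pm\eta\operatorname{Im}w)\pm\eta\,\Psi\operatorname{Re}w=0.$$

Adding the two equations gives $\operatorname{Im}w=0$, and then $\Psi=0$. The radial first order conditions now give $|x|^2=|y|^2=4w(1-w)$. Since $w=|x||y|>0$, we get $w=3/4$ and $\Psi=1/16$, a contradiction.

So no chain from $X$ approaches an equilibrium. Gandhi's conjecture is false without genericity, even for two players, and the zero-noise dynamic fails here for every $p$.

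## 8 Conclusion

When every player controls at least two variables, the failure of compatibility is what lets profitable deviations reach equilibrium. Reaching equilibrium does not ensure that play spends its time there, and switching costs supply the missing condition. Together these facts give a memoryless, derivative-free better reply rule that learns generic games in $\mathcal Q$, and generic games in $\mathcal I$ that have a pure equilibrium.

The results have three limits. Theorem 1 does not cover players with scalar actions. The exact threshold is established only for equal dimensions and the class $\mathcal C$. Finally, the constants in the rate depend on the game, so we do not obtain a running time bound that is uniform over games.

## References

[1] S. Bervoets, M. Bravo, and M. Faure. Learning with minimal information in continuous games. arXiv:1806.11506, 2018.

[2] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

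[3] J.-M. Bony. Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés. *Annales de l'Institut Fourier*, 19, 1969.

[4] J.-P. Bouchaud. Weak ergodicity breaking and aging in disordered systems. *Journal de Physique I*, 2, 1992.

[5] M. Bravo, D. Leslie, and P. Mertikopoulos. Bandit learning in concave N-person games. arXiv:1810.01925, 2018.

[6] W.-L. Chow. Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung. *Mathematische Annalen*, 117, 1939.

[7] G. Debreu. A social equilibrium existence theorem. *Proceedings of the National Academy of Sciences*, 38, 1952.

[8] M. Dindoš and C. Mezzetti. Better-reply dynamics and global convergence to Nash equilibrium in aggregative games. *Games and Economic Behavior*, 54:261–292, 2006.

[9] M. Dotsey, R. King, and A. Wolman. State-dependent pricing and the general equilibrium dynamics of money and output. *Quarterly Journal of Economics*, 114, 1999.

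[10] C. Ewerhart. Ordinal potentials in smooth games. Working Paper 265, Department of Economics, University of Zurich, 2017.

[11] D. Foster and H. P. Young. Regret testing: learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*, 1, 2006.

[12] J. Friedman and C. Mezzetti. Learning in games by random sampling. *Journal of Economic Theory*, 98:55–84, 2001.

[13] A. Gandhi. The stochastic response dynamic: a new approach to learning and computing equilibrium in continuous games. Working paper, University of Chicago.

[14] F. Germano and G. Lugosi. Global Nash convergence of Foster and Young's regret testing. *Games and Economic Behavior*, 60, 2007.

[15] S. Hart and A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review*, 93:1830–1836, 2003.

[16] S. Hart and A. Mas-Colell. Stochastic uncoupled dynamics and Nash equilibrium. *Games and Economic Behavior*, 57, 2006.

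[17] J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[18] T. Johnston, M. Savery, A. Scott, and B. Tarbush. Game connectivity and adaptive dynamics in many-action games. arXiv:2601.05965, 2026.

[19] J. Jordan. Three problems in learning mixed-strategy Nash equilibria. *Games and Economic Behavior*, 5, 1993.

[20] N. Kukushkin. Better response dynamics and Nash equilibrium in discontinuous games. MPRA Paper 81460, 2017.

[21] R. McKelvey. General conditions for global intransitivities in formal voting models. *Econometrica*, 47, 1979.

[22] M. Smith. The stability of a dynamic model of traffic assignment: an application of a method of Lyapunov. *Transportation Science*, 18, 1984.

[23] B. Yongacoglu, G. Arslan, L. Pavel, and S. Yüksel. Paths to equilibrium in games. arXiv:2403.18079, 2024.
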